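\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sO}{\mathscr{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\hsp}{hsp}

\title{Homomorphic Sensing via Matrices of Maximal Rank}
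\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphic sensing asks when a vector in a known subspace is determined by its image under an unknown member of a finite set of linear maps. Peng and Tsakiris proved that this is so for a generic subspace of dimension $d$, provided that the maps have rank at least $2d$ and satisfy a codimension condition. Their proof combines an induction along a filtration, a construction with Jordan bases, and Chevalley's theorem. We give a self-contained proof of about one page, based on the classical fact that, in a linear space of matrices, every member sends the kernel of a member of maximal rank into the image of that member. The same argument proves their theorem for subspace arrangements, its version up to sign, and their uniqueness results for unlabeled sensing and real phase retrieval.

\medskip\noindent
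\emph{Keywords:} homomorphic sensing, unlabeled sensing, real phase retrieval, matrix pencils, spaces of matrices of bounded rank.
\end{abstract}

\section{Introduction}

\subsection{The homomorphic sensing property}

Let $\bbH$ denote $\bbR$ or $\bbC$, and let $\cT$ be a finite set of linear maps $\bbH^n\to\bbH^m$, which we identify with their matrices. Suppose that we are handed a vector $Tv$, and are told only that $T$ belongs to $\cT$ and that $v$ belongs to a given set $\cX\subset\bbH^n$. The following property says that this information always determines $v$.

\begin{definition}[homomorphic sensing property \cite{Tsakiris,TP,PT}]
We write $\hsp(\cX,\cT)$ if
\[
T_1v_1=T_2v_2\ \Rightarrow\ v_1=v_2\qquad\text{for all } v_1,v_2\in\cX \text{ and } T_1,T_2\in\cT.
\]
We write $\hsp_\pm(\cX,\cT)$ for the same statement with the conclusion $v_1=\pm v_2$.
\end{definition}

The main theorem of Peng and Tsakiris \cite[Theorem 1]{PT} establishes this property when $\cX$ is a generic linear subspace. Our purpose is to prove that theorem simply, with its hypotheses and conclusion unchanged. Table \ref{table:results} lists it together with the other statements that the argument yields.

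\begin{table}[h!]
\centering
\begin{tabular}{lll}\toprule
Statement & Subject & Counterpart in \cite{PT}\\ \midrule
Theorem \ref{thm:single} & one subspace & Theorem 1, Proposition 2\\
Proposition \ref{prop:converse} & necessity of the condition, over $\bbR$ and $\bbC$ & Proposition 1 (over $\bbC$)\\
Theorem \ref{thm:arrangement} & subspace arrangements & Theorem 2\\
Theorem \ref{thm:unlabeled} & selections and sign changes & Theorems 4 and 5\\ \bottomrule
\end{tabular}
\caption{The statements proved here.}\label{table:results}
\end{table}

\subsection{Examples and related work}\label{subsec:examples}

Let $\cS_{r,m}$ be the set of matrices obtained by listing $r$ distinct rows of the $m\times m$ identity matrix in any order, and let $A$ be a generic real $m\times n$ matrix. In \emph{unlabeled sensing} one sees $r$ entries of $Ax$ without their positions, so uniqueness means $\hsp(\bbR^n,\cS_{r,m}A)$. Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV} and Han, Lv and Sun \cite{HLS} showed by combinatorial arguments that $r\ge 2n$ is enough.

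In \emph{real phase retrieval} it is the signs of the entries that are lost. The relevant property is then $\hsp_\pm(\bbR^n,\cB_mA)$, where $\cB_m$ is the group of diagonal $m\times m$ matrices with diagonal entries $\pm1$. It holds for $m\ge 2n-1$ \cite{BCE}, and $m\ge2k$ is enough for $k$-sparse vectors \cite{WX,AT}. Lv and Sun \cite{LS} treated the simultaneous loss of positions and signs.

\subsection{Existing theory and proofs}\label{subsec:existing}

Dokmani\'c \cite{Dokmanic} gave a short proof of uniqueness, under conditions on eigenvalue multiplicities, for invertible maps such that $T_1^{-1}T_2$ is diagonalizable. Tsakiris \cite{Tsakiris} allowed singular and non-diagonalizable maps, under a determinantal condition that involves an auxiliary projection onto $\im(T_2)$; see also \cite{TP}. Peng and Tsakiris \cite{PT} removed the projection. Their condition concerns the set
\[
\cU_{T_1,T_2}:=\{w\in\bbC^n:\ \rank[T_1w\ \ T_2w]\le1,\ \ T_1w\ne0,\ \ T_2w\neq0,\ \ T_1w\ne T_2w\},
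\]
which is taken over $\bbC$ even if $\bbH=\bbR$. Adding the requirement $T_1w\ne-T_2w$ defines $\cU^\pm_{T_1,T_2}$. For a finite group of orthogonal maps and $n>2d$, uniqueness up to sign in a generic $d$-dimensional subspace also follows from a later transversality theorem for semi-algebraic sets \cite[Theorem 2.2]{BDES}.

The only earlier proof of the full theorem that we know is the one in \cite{PT}. It constructs a subspace at which a certain minor does not vanish. The construction climbs a filtration of $\bbC^n$ by means of three initialization lemmas and two extension lemmas, and it relies on the case analysis of Jordan blocks in \cite[Lemmas 3--5]{Tsakiris}. A separate argument, with a flag variety and Chevalley's theorem, covers the case where $\ker(T_1-T_2)$ is large.

The proof below constructs no such subspace. We take $A\in\bbH^{n\times d}$ for which $[T_1A\ \ T_2A]$ has the largest possible rank, without finding out what this rank is, and we read off the solutions of $T_1Ax_1=T_2Ax_2$ from maximality. The tool is a lemma that goes back to Flanders \cite{Flanders}; see \cite[\S2.2]{dSP} for its history. Using it to produce an operator of small rank is a standard step in the theory of locally linearly dependent operators \cite{BS,dSP}. Treating proportional and non-proportional pairs $x_1,x_2$ separately is likewise familiar from dimension counts such as those of \cite{BDES}. Our contribution is the observation that these elementary ideas suffice for the whole theorem.

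\section{Main Results}\label{sec:results}

We state the results for one subspace in \S\ref{subsec:single}, for arrangements in \S\ref{subsec:arrangement}, and for the examples in \S\ref{subsec:applications}. The proofs are in \S\ref{sec:proofs} and \S\ref{sec:appendix}. Throughout, $d$ is a positive integer.

\subsection{Homomorphic sensing of one subspace}\label{subsec:single}

\begin{theorem}[one subspace; Peng and Tsakiris \cite{PT}]\label{thm:single}
Assume that every $T\in\cT$ has rank at least $2d$ and that
\begin{equation}\label{eq:codim}
\codim(\cU_{T_1,T_2})\ge d\qquad\text{for all }T_1,T_2\in\cT.
\end{equation}
Then a generic $d$-dimensional subspace $\cV\subset\bbH^n$ satisfies $\hsp(\cV,\cT)$. If \eqref{eq:codim} is assumed only for the sets $\cU^\pm_{T_1,T_2}$, then a generic $\cV$ satisfies $\hsp_\pm(\cV,\cT)$.
\end{theorem}

The proof uses \eqref{eq:codim} only through its consequence
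\begin{equation}\label{eq:rank}
\rank(\lambda T_1-T_2)\ge d\qquad\text{for all }T_1,T_2\in\cT\text{ and }\lambda\in\bbH\setminus\{1\}.
\end{equation}
This is the analogue for matrix pencils of the eigenspace conditions of \cite{Dokmanic,Tsakiris}. The next statement, which is not needed for the theorems, shows that nothing is lost in passing to \eqref{eq:rank}. It also extends the converse in \cite[Proposition 1]{PT} from generic complex subspaces to all real or complex ones.

\begin{prop}\label{prop:converse}
If every $T\in\cT$ has rank at least $2d$, then \eqref{eq:codim} and \eqref{eq:rank} are equivalent. If they fail, then no $d$-dimensional subspace $\cV\subset\bbH^n$ satisfies $\hsp(\cV,\cT)$.
\end{prop}

\subsection{Homomorphic sensing of an arrangement}\label{subsec:arrangement}

Fix integers $1\le d_1,\dots,d_\ell\le n$ and subsets $\cI_1,\dots,\cI_s$ of $\{1,\dots,\ell\}$. For subspaces $\cV_1,\dots,\cV_\ell$ of $\bbH^n$ put $\cV_{\cI_j}:=\sum_{i\in\cI_j}\cV_i$.

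\begin{theorem}[subspace arrangements; Peng and Tsakiris \cite{PT}]\label{thm:arrangement}
Assume that $\sum_{i\in\cI_j}d_i\le d$ for every $j$, that every $T\in\cT$ has rank at least $2d$, and that \eqref{eq:codim} holds. Then a generic tuple $(\cV_1,\dots,\cV_\ell)$ with $\dim(\cV_i)=d_i$ satisfies $\hsp(\bigcup_j\cV_{\cI_j},\cT)$. If \eqref{eq:codim} is assumed only for the sets $\cU^\pm_{T_1,T_2}$, then the same is true with $\hsp_\pm$.
\end{theorem}

\subsection{Applications}\label{subsec:applications}

Let $\cK_k$ be the set of vectors of $\bbR^n$ with at most $k$ non-zero entries. For selections and sign changes the rank of $\lambda T_1-T_2$ can be bounded by counting non-zero entries, so no estimate of $\dim(\cU_{T_1,T_2})$ is required for the following.

\begin{theorem}[unlabeled sensing and real phase retrieval \cite{PT}]\label{thm:unlabeled}
Let $1\le k\le n$ and $2k\le r\le m$. A generic $A\in\bbR^{m\times n}$ satisfies both $\hsp(\cK_k,\cS_{r,m}A)$ and $\hsp_\pm(\cK_k,\cS_{r,m}\cB_mA)$.
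\end{theorem}

Since $\cK_n=\bbR^n$ and $\cS_{m,m}$ is the group of permutation matrices, this contains all parts of \cite[Theorems 4 and 5]{PT}. Several of them are due to the authors cited in \S\ref{subsec:examples}.

\section{Preliminaries}\label{sec:prelim}

Open sets and closures refer to the Zariski topology. A property holds for a \emph{generic} point of a vector space, of the Grassmannian $\Gr_\bbH(d,n)$, or of a product of these, if it holds on a non-empty open subset. Since $\bbH$ is infinite, finitely many non-empty open subsets of a vector space always meet. So each of them is dense, and finitely many generic conditions can be imposed at once. The dimension of a subset of $\bbC^n$ is that of its closure. Condition \eqref{eq:codim} means $\dim(\cU_{T_1,T_2})\le n-d$, and it is satisfied when this set is empty.

We need two standard facts, both proved in \S\ref{sec:appendix}. Part ii) of the first is the lemma of Flanders mentioned above.

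\begin{lemma}\label{lem:flanders}
Let $M_A$ be a linear map between two fixed finite-dimensional $\bbH$-vector spaces that depends linearly on $A\in\bbH^{n\times N}$, and let $q:=\max_A\rank(M_A)$.
\begin{enumerate}[label=\roman*)]
\item A generic $A$ satisfies $\rank(M_A)=q$.
\item If $\rank(M_A)=q$ and $M_Az=0$, then $M_Bz\in\im(M_A)$ for every $B\in\bbH^{n\times N}$.
\end{enumerate}
\end{lemma}

The second fact passes from generic matrices to generic subspaces.

\begin{lemma}\label{lem:chart}
Let $\sO$ be a non-empty open subset of $\prod_{i=1}^\ell\bbH^{n\times d_i}$, where $1\le d_i\le n$. A generic point of $\prod_{i=1}^\ell\Gr_\bbH(d_i,n)$ equals $(\im(A_1),\dots,\im(A_\ell))$ for some $(A_1,\dots,A_\ell)\in\sO$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

All three theorems come from Proposition \ref{prop:key} below. The complete proof of Theorem \ref{thm:single} consists of \S\ref{subsec:proof1} and the two short arguments in \S\ref{sec:appendix}.

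\subsection{Proof of Theorem \ref{thm:single}}\label{subsec:proof1}

We first check \eqref{eq:rank}. For $\lambda=0$ it follows from $\rank(T_2)\ge2d$. Suppose that it fails for some $\lambda\ne0,1$. Then $\cE:=\ker(\lambda T_1-T_2)\subset\bbC^n$ has dimension greater than $n-d$. As $\ker(T_1)$ has dimension at most $n-2d$, the set $\cE\setminus\ker(T_1)$ is non-empty and open in $\cE$, hence dense in $\cE$. Its points satisfy $T_2w=\lambda T_1w$ and $T_1w\neq0$, so they lie in $\cU_{T_1,T_2}$. Thus $\dim(\cU_{T_1,T_2})\ge\dim(\cE)>n-d$, contrary to \eqref{eq:codim}. If also $\lambda\ne-1$, these points lie in $\cU^\pm_{T_1,T_2}$. So the hypothesis on $\cU^\pm_{T_1,T_2}$ gives \eqref{eq:rank} for $\lambda\ne\pm1$.

The main step is the following proposition, proved in \S\ref{subsubsec:key}. Its conclusion has the same form as that of \cite[Lemma 1]{Dokmanic} in the invertible diagonalizable case.

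\begin{prop}\label{prop:key}
Let $T_1,T_2\in\bbH^{m\times n}$ with $\rank(T_1)\ge2d$, and let $\cW_1,\cW_2$ be subspaces of $\bbH^N$ of dimension at most $d$. For a generic $A\in\bbH^{n\times N}$, every solution $(x_1,x_2)\ne(0,0)$ of
\[
T_1Ax_1=T_2Ax_2,\qquad x_1\in\cW_1,\quad x_2\in\cW_2,
\]
satisfies $x_1=\lambda x_2$ for some $\lambda\in\bbH$ with $\rank(\lambda T_1-T_2)<d$.
\end{prop}

Apply it with $N=d$ and $\cW_1=\cW_2=\bbH^d$ to each of the finitely many pairs $T_1,T_2\in\cT$. By \eqref{eq:rank} the only possible value of $\lambda$ is $1$. Hence, for a generic $A\in\bbH^{n\times d}$, the equation $T_1Ax_1=T_2Ax_2$ forces $x_1=x_2$, and so $\hsp(\im(A),\cT)$ holds. In the signed case $\lambda=\pm1$, and we get $\hsp_\pm(\im(A),\cT)$. Lemma \ref{lem:chart} with $\ell=1$ gives the theorem. \qed

\subsubsection{Proof of Proposition \ref{prop:key}}\label{subsubsec:key}

Write $P_\lambda:=\lambda T_1-T_2$. A non-zero $2d\times2d$ minor of $T_1$ is the coefficient of $\lambda^{2d}$ in the corresponding minor of $P_\lambda$. So $\rank(P_\lambda)<2d$ for only finitely many $\lambda$, and in particular
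\[
\Lambda:=\{\lambda\in\bbH:\ d\le\rank(P_\lambda)<2d\}
\]
is finite. For each $\lambda\in\Lambda$ there is an $A$ for which $P_\lambda A$ is injective on $\cW_2$, because $\rank(P_\lambda)\ge\dim(\cW_2)$. Define
\[
M_A:\cW_1\times\cW_2\to\bbH^m,\qquad M_A(x_1,x_2):=T_1Ax_1-T_2Ax_2.
\]
By Lemma \ref{lem:flanders} i), applied to $M_A$ and to each $P_\lambda A|_{\cW_2}$, a generic $A$ has both of the following properties:
\begin{enumerate}[label=(\alph*)]
\item $M_A$ has the largest possible rank;
\item $P_\lambda A$ is injective on $\cW_2$ for every $\lambda\in\Lambda$.
\end{enumerate}

Fix such an $A$, and let $(x_1,x_2)$ be a non-zero element of $\ker(M_A)$. The domain of $M_A$ has dimension at most $2d$, so $\rank(M_A)<2d$. By (a) and Lemma \ref{lem:flanders} ii), the subspace
\[
\cL:=\{T_1Bx_1-T_2Bx_2:\ B\in\bbH^{n\times N}\}
\]
is contained in $\im(M_A)$. Therefore $\dim(\cL)<2d$.

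If $x_1$ were not a multiple of $x_2$, we could choose $B$ with $Bx_2=0$ and with $Bx_1$ any prescribed vector. Then $\cL$ would contain $\im(T_1)$, whose dimension is at least $2d$. Hence $x_1=\lambda x_2$ for some $\lambda\in\bbH$, and consequently $x_2\ne0$. Now $\cL=\{P_\lambda Bx_2: B\in\bbH^{n\times N}\}=\im(P_\lambda)$, which gives $\rank(P_\lambda)<2d$. On the other hand $P_\lambda Ax_2=M_A(x_1,x_2)=0$, so $\lambda\notin\Lambda$ by (b). This leaves only $\rank(P_\lambda)<d$. \qed

\subsection{Proof of Proposition \ref{prop:converse}}

Keep the notation $P_\lambda$. If $\rank(P_\lambda)<d$ for some $\lambda\in\bbH\setminus\{1\}$, then every $d$-dimensional $\cV$ contains a non-zero $v\in\ker(P_\lambda)$. We have $T_1(\lambda v)=T_2v$ and $\lambda v\ne v$, so $\hsp(\cV,\cT)$ fails.

We saw in \S\ref{subsec:proof1} that \eqref{eq:codim} implies \eqref{eq:rank}. Conversely, assume \eqref{eq:rank}. Then $\rank(P_\lambda)\ge d$ for every complex $\lambda\ne1$. Indeed, if $\bbH=\bbR$ and $\lambda\notin\bbR$, the conjugate matrices $P_\lambda$ and $P_{\bar\lambda}$ have the same rank, and their difference $(\lambda-\bar\lambda)T_1$ has rank at least $2d$. Let $F$ be the finite set of $\lambda\in\bbC$ with $\rank(P_\lambda)<2d$. The set $\cU_{T_1,T_2}$ is covered by the subspaces $\ker(P_\lambda)$ with $\lambda\in F\setminus\{1\}$, each of dimension at most $n-d$, together with the projection to $\bbC^n$ of
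\[
\{(\lambda,w)\in(\bbC\setminus F)\times\bbC^n:\ P_\lambda w=0\}.
\]
This variety maps to a line with fibers of dimension at most $n-2d$. The dimension of the source of a morphism is at most that of the target plus the largest dimension of a fiber, and taking images does not increase dimension \cite[Lecture 11]{Harris}. So the projection has dimension at most $n-2d+1\le n-d$, and \eqref{eq:codim} follows. \qed

\subsection{Proof of Theorem \ref{thm:arrangement}}

Let $N:=d_1+\dots+d_\ell$. Write $\bbH^N=\bigoplus_i\bbH^{d_i}$, and accordingly write $A\in\bbH^{n\times N}$ as $[A_1\ \cdots\ A_\ell]$. The subspace $\cX_j:=\bigoplus_{i\in\cI_j}\bbH^{d_i}$ has dimension at most $d$, and $A\cX_j=\cV_{\cI_j}$ when $\cV_i=\im(A_i)$ for all $i$. Apply Proposition \ref{prop:key} to all $T_1,T_2\in\cT$ and all $\cW_1,\cW_2\in\{\cX_1,\dots,\cX_s\}$. As in \S\ref{subsec:proof1}, the only possible value of $\lambda$ is $1$, or $\pm1$ in the signed case. Thus a generic $A$ satisfies $\hsp(\bigcup_jA\cX_j,\cT)$, respectively $\hsp_\pm(\bigcup_jA\cX_j,\cT)$, and Lemma \ref{lem:chart} finishes the proof. \qed

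\subsection{Proof of Theorem \ref{thm:unlabeled}}

Let either $T_1,T_2\in\cS_{r,m}$ and $\lambda\ne1$, or $T_1,T_2\in\cS_{r,m}\cB_m$ and $\lambda\ne\pm1$. Then $\lambda T_1-T_2$ has no zero row, and each of its columns has at most two non-zero entries. Choose columns that form a basis of its column space. Their supports must cover all $r$ rows, so $\rank(\lambda T_1-T_2)\ge r/2\ge k$. Moreover $\rank(T_1)=r\ge2k$. The theorem follows from Proposition \ref{prop:key}, used with $(r,m,n,k)$ in place of $(m,n,N,d)$, for all such $T_1,T_2$ and all pairs $\cW_1,\cW_2$ of $k$-dimensional coordinate subspaces of $\bbR^n$. \qed

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:flanders}}

In fixed bases, some $q\times q$ minor of $M_A$ is a non-zero polynomial in $A$. This proves i). For ii), choose $u_1,\dots,u_q$ whose images under $M_A$ form a basis of $\im(M_A)$, and suppose that $M_Bz\notin\im(M_A)$. The $q+1$ vectors
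\[
M_{A+tB}\,u_1,\ \dots,\ M_{A+tB}\,u_q,\ M_Bz
\]
are then independent at $t=0$. Their minors are polynomials in $t$, so they are also independent for some $t\ne0$. But all of them lie in $\im(M_{A+tB})$, since $M_Bz=M_{A+tB}(z/t)$. This contradicts the definition of $q$. \qed

\subsection{Proof of Lemma \ref{lem:chart}}

Since non-empty open sets meet, $\sO$ contains a tuple in which the top $d_i\times d_i$ block $C_i$ of each $A_i$ is invertible. Keep these blocks fixed and let the lower blocks $Z_i\in\bbH^{(n-d_i)\times d_i}$ vary. The maps
\[
Z_i\ \mapsto\ \im\begin{bmatrix}C_i\\ Z_i\end{bmatrix}=\im\begin{bmatrix}I\\ Z_iC_i^{-1}\end{bmatrix}
\]
are standard affine charts of the Grassmannians, up to a linear change of coordinates. So they identify the vector space of tuples $(Z_1,\dots,Z_\ell)$ with an open subset of $\prod_i\Gr_\bbH(d_i,n)$. Within it, the tuples that give a point of $\sO$ form an open set, which is non-empty by the choice of the $C_i$. \qed

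\end{document}
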